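# The Cost and the Limit of Length Generalization for Full-Order Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking model that gives each item an independent random score assigns probabilities to lists of every length, although it is trained on short ones. We determine what training at length $\ell$ reveals about longer lists when the score distributions are unrestricted. With finitely many item types, the ranking law at length $\ell$ can be learned in total variation from polynomially many lists. For every fixed $R>1$, learning it at length $R\ell$ takes $\exp(\ell/(\log\ell)^{2+o(1)})$ lists. We prove both the upper and the lower bound; for $R=2$, the lower bound needs only six types. With unlimited data, the law at length $\ell$ determines the laws at all lengths up to $c\,\ell\log\ell/\log\log\ell$ with vanishing error. A polylogarithmic factor is the limit: two models on three types can agree exactly at length $\ell$ and be almost mutually singular at length $C\ell\log^5\ell$.

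## 1 Introduction

Ranking supervision is collected on short lists, while deployed systems order long ones. Score models offer a way across this gap. Once each item has a score distribution, independent sampling defines the probability of every complete order, at any length. Whether these probabilities can be trusted depends on how much of the model the short lists reveal.

In the Plackett–Luce model, pairwise probabilities determine everything. Monotonic Path Likelihood (MPL) removes the parametric restriction by learning arbitrary bin masses on a shared grid (Anonymous, 2026). Its authors report that a model trained at length 8 transfers to lengths 16 and 32. They also observe that rankings leave the score distributions unidentified. This raises the question of whether the unidentified features matter. If an independent-score model fits short lists, must it predict the ranking law of long lists, and how much data does that take?

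We answer both questions. On the positive side, a long list can be assembled from short pieces, because rankings cannot detect a small planted gap in the scores. On the negative side, the items of a list can act as a counter that works only above a certain list length. A parity read from that counter is visible in long lists and hidden in slightly shorter ones.

Our main contributions are:

- **The sample complexity of length generalization.** Extending the list length by any fixed factor takes $\exp(\ell/(\log\ell)^{2+o(1)})$ training lists (Theorem 4.1).
- **An extrapolation guarantee without distributional assumptions.** Agreement at length $\ell$ forces approximate agreement up to length $c\,\ell\log\ell/\log\log\ell$, on any feature space (Theorem 3.2). This fails for correlated scores.
- **A limit that no amount of data removes.** Exact agreement at length $\ell$ is compatible with almost complete disagreement at length $C\ell\log^5\ell$ (Theorem 3.6).

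## 2 Related Work

**Independent-score models.** Azari Soufiani et al. (2012) fit parametric utility distributions to rankings, and MPL fits nonparametric ones. Babson et al. (2026) show that the ranking laws of $n$ independent scores form a semialgebraic set. Turvey (2026) proves that its dimension is $\sum_{k=2}^n\binom nk(k-1)!$, so each list length brings new free parameters. These results do not bound how much the new parameters can change the law.

**Extrapolation from small samples.** The closest result is due to Chierichetti et al. (2024). For general random utility models on $n$ items, slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict the *winner* of every slate. Our results show that complete orders admit no such quadratic extrapolation, even under independence. A logarithmic horizon also appears in predicting unseen species (Orlitsky et al., 2016), where the target is a single number. Our polynomial weights play the role of the Bernstein coefficient bounds of Vinayak et al. (2019).

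**Signatures and subsequences.** Ranking probabilities are iterated integrals of a monotone path, that is, coefficients of its signature (Chen, 1957). Chang et al. (2017) use the probabilistic interpretation to reconstruct monotone paths. We instead compare different levels of the signature. The discrete analogue is reconstruction from subsequence counts (Krasikov & Roditty, 1997; Dudík & Schulman, 2003). Ban et al. (2019) hide the position of a single symbol from a deletion channel by matching moments of mixtures. Here every type can occur repeatedly in a list, so the cancellation must hold at all multiplicities at once.

## 3 Method

### 3.1 Score distributions and the target law

A *model* consists of a population of item features $x$ and a score distribution $\mu_x$ for each feature. Items are drawn independently from the population and receive independent scores. Ties are broken uniformly at random. When there are finitely many features, we call them *types* or *letters*.

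**Definition 3.1** (Ranking law). *$P_n$ is the law of the word obtained by drawing $n$ items and listing their features in increasing score order. For two models, $D_n=\mathrm{TV}(P_n,P_n')$.*

Deleting a uniformly chosen letter turns $P_{n+1}$ into $P_n$, so $D_n$ is nondecreasing. We write $\|\cdot\|$ for the total variation norm, so that $\|P_n-P'_n\|=2D_n$. Measures on words are multiplied by concatenation, and $\|XY\|\le\|X\|\|Y\|$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

The randomized probability integral transform preserves rankings. We may therefore assume that the score of a random item is uniform on $[0,1]$. Let $k!\,S_k[a,b]$ be the law of the ranked word of $k$ items, restricted to the event that all scores lie in $(a,b)$. If items arrive as a Poisson process of rate $\lambda$, the word in $(a,b)$ has law

$$\Pi_\lambda[a,b]=e^{-\lambda(b-a)}\sum_{k\ge0}\lambda^kS_k[a,b],\qquad \|S_k[a,b]\|=\frac{(b-a)^k}{k!}.$$

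Disjoint intervals give independent words. Write $\Pi_\lambda=\Pi_\lambda[0,1]$. Then $\mathrm{TV}(\Pi_\lambda,\Pi'_\lambda)=\mathbb E D_{\mathrm{Poi}(\lambda)}$. Since $\mathbb P(\mathrm{Poi}(n)\ge n)\ge1/2$, monotonicity gives

$$D_n\le\|\Pi_\lambda-\Pi'_\lambda\|\ \ \text{if }\lambda\ge n,\qquad D_n\ge\mathrm{TV}(\Pi_\lambda,\Pi'_\lambda)-\mathbb P(\mathrm{Poi}(\lambda)>n).\tag{1}$$

### 3.2 Assembling long lists from short ones

The law $\Pi_L$ is a product over short score windows. Short lists reveal the law of each window, but only with its endpoints blurred on the scale $1/\ell$. Independently blurred windows do not fit together, so we leave a small gap between neighbors. A list of length $L$ already contains many empty intervals of width $(\log L)/(2L)$, and a few more go unnoticed.

**Theorem 3.2** (Stable extrapolation). *Let $L$ be sufficiently large and let $CL\log\log L/\log L\le\ell\le L$. Any two models on any common feature space satisfy*

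$$D_L\le\frac1{\log L}+\exp\!\left(C\,\frac{L^2(\log\log L)^2}{\ell\log^2L}\right)D_\ell.\tag{2}$$

Appendix A.1 gives the proof.

### 3.3 Hidden parity on a shared grid

Our lower bounds use bin-mass models. A *track* $p$ is a sequence of vectors $v_1,v_2,\ldots\in\mathbb R^d_{\ge0}$ with finite length $|p|=\sum_i\|v_i\|_1$. It defines the model in which an item has type $x$ and a uniform score in bin $i$ with probability $v_i(x)/|p|$. A *segment* is a bin containing only one type.

Let $\Pi_\lambda(p)$ be the law of the ranked word of $\mathrm{Poi}(\lambda|p|)$ items. Concatenation of tracks satisfies $\Pi_\lambda(pq)=\Pi_\lambda(p)\Pi_\lambda(q)$.

For a large integer $k$, set

$$m=4k+1,\qquad s=\frac{k}{2\log k},\qquad a(z)=\exp\!\Big(-\cosh\frac{z-m/2}{s}\Big).\tag{3}$$

The doubly exponential decay is borrowed from numerical quadrature (Takahasi & Mori, 1974). Let $\bar a(j)=a(j)$ for integers $k\le j\le 3k+1$, and $\bar a(j)=0$ at other integers. By the symmetry $j\mapsto m-j$, the sums of $\bar a$ over even and odd integers have a common value $A$, and $A\ge cs$.

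Given a track $p$, a new letter $\star$, a mass $\gamma>0$ and $e\in\{0,1\}$, define $\mathrm{Mark}_e(p;k,\gamma)$ as follows. Concatenate $m$ copies of $p$. After copy $j$, for each $j\equiv e\pmod 2$, insert a $\star$-segment of length $\gamma\bar a(j)/A$.

The two tracks have the same population. An observer who can count copies of $p$ tells them apart from a single $\star$. The next definition measures the failure of counting.

**Definition 3.3** (Slipping). *A probability law $X$ on words slips within $T\ge1$ steps if $\|X^T-X^{T+1}\|\le1$.*

**Proposition 3.4** (Hidden parity). *If $\Pi_1(p)$ slips within $T$ steps, then*

$$\big\|\Pi_1(\mathrm{Mark}_0(p;k,\gamma))-\Pi_1(\mathrm{Mark}_1(p;k,\gamma))\big\|\le k^{C(1+\gamma)}\exp\!\Big(-\frac{ck}{T+\log k}\Big).$$

We apply this twice. The first application produces two small tracks that differ visibly only at a higher sampling rate. From these we build a counter that is reliable at the higher rate and almost invisible at the lower one. The second application hides a parity in that counter.

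**Theorem 3.5** (Instability at every fixed ratio). *Fix $R>1$. For all large $\ell$, there are two finite tracks on $\lflo or R/(R-1)\rfloor+4$ types, with the same population, such that*

$$D_\ell\le\exp\!\Big(-\frac{\ell}{\log^2\ell\,(\log\log\ell)^{C_R}}\Big),\qquad D_{\lceil R\ell\rceil}=1-o(1).$$

Appendices A.2 and A.3 give the proofs.

### 3.4 Exact agreement

Exact agreement at length $\ell$ imposes exponentially many equations. We solve them by appending short tracks to both models. Each step roughly squares the discrepancy, as in Moser's version of Newton's method (Moser, 1961).

**Theorem 3.6** (Exact agreement and near singularity). *For all large $\ell$, there are two models on three types with $P_n=P'_n$ for every $n\le\ell$, and $D_L\ge1-1/\ell$ for every $L\ge C\ell\log^5\ell$.*

Appendix A.4 gives the proof.

## 4 Results

### 4.1 Sample complexity

Let $N_d(\ell,L)$ be the least number of independent length-$\ell$ lists from which some estimator recovers $P_L$ within total variation $1/4$, with probability at least $2/3$, for every model on $d$ types.

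**Theorem 4.1** (Cost of length generalization). *Fix $R>1$ and $d\ge\lfloor R/(R-1)\rfloor+4$. Then $N_d(\ell,\ell)\le(d\ell)^C$, whereas for all large $\ell$,*

$$\frac{\ell}{\log^2\ell\,(\log\log\ell)^{C_R}}\ \le\ \log N_d(\ell,\lceil R\ell\rceil)\ \le\ C_R\,\frac{\ell(\log\log\ell)^2}{\log^2\ell}.$$

The lower bound applies to every training objective, with unlimited computation and a known population. Appendix A.5 gives the proof.

### 4.2 Unlimited data

Let $H(\ell)$ be the largest $L$ such that $P_\ell=P'_\ell$ always implies $D_L\le1/2$. Theorems 3.2 and 3.6 give the following.

**Corollary 4.2** (Extrapolation horizon). *For large $\ell$,*

$$c\,\ell\log\ell/\log\log\ell\le H(\ell)\le C\ell\log^5\ell.$$

Table 1: Training lists needed, for a sufficiently large fixed number of types.

| Test length $L$ | $N_d(\ell,L)$ |
|---|---|
| $\ell$ | at most polynomial in $\ell$ |
| $R\ell$, fixed $R>1$ | $\exp(\ell/(\log\ell)^{2+o(1)})$ |
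| at most $c\,\ell\log\ell/\log\log\ell$ | at most $e^{C\ell}$ |
| at least $C\ell\log^5\ell$ | infinite |

### 4.3 Removing independence

Suppose instead that a hidden model is drawn once for each list, which correlates the scores.

**Proposition 4.3** (Correlated scores). *For large $\ell$, there are two such mixtures on $20\ell$ types with $D_\ell=0$ and $D_{80\ell}=1-o(1)$.*

Thus Theorem 3.2 depends on independence. No linear formula in $P_\ell$ can give its conclusion, since a linear formula would extend to mixtures. Appendix A.5 gives the construction.

## 5 Conclusion

For unrestricted independent scores, short rankings determine the law of rankings that are longer by a polylogarithmic factor, and no more. Even a constant factor costs nearly exponentially many lists. A guarantee of length generalization from a practical amount of data must therefore use assumptions beyond independence.

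These are asymptotic worst-case results about the entire ranking law. They do not conflict with successful transfer on particular tasks or under weaker metrics. We have not determined the power of the logarithm in $H(\ell)$, and our estimator is not computationally efficient.

## References

Anonymous. Monotonic path likelihood for learning full-order probabilities. Submission to ICLR 2027, 2026.

H. Azari Soufiani, D. C. Parkes, and L. Xia. Random utility theory for social choice. *NeurIPS*, 2012.

E. Babson, M. Duchin, A. Iseli, P. Poggi-Corradini, D. Thurston, and J. Tucker-Foltz. Models of random spanning trees. *Random Structures & Algorithms*, 68(3), 2026.

F. Ban, X. Chen, A. Freilich, R. A. Servedio, and S. Sinha. Beyond trace reconstruction: Population recovery from the deletion channel. *FOCS*, 2019.

J. Chang, N. Duffield, H. Ni, and W. Xu. Signature inversion for monotone paths. *Electronic Communications in Probability*, 22, 2017.

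K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65, 1957.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

M.-M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31, 1981.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

M. Dudík and L. J. Schulman. Reconstruction from subsequences. *Journal of Combinatorial Theory A*, 103, 2003.

S. R. Foguel. More on the "zero-two" law. *Proceedings of the AMS*, 61, 1976.

I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. *Journal of Combinatorial Theory A*, 77, 1997.

J. Moser. A new technique for the construction of solutions of nonlinear differential equations. *PNAS*, 47, 1961.

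A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Annals of Mathematical Statistics*, 41, 1970.

C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 9(2), 2014.

H. Takahasi and M. Mori. Double exponential formulas for numerical integration. *Publications of RIMS*, 9, 1974.

L. Turvey. Permutations from ranking independent random variables. arXiv:2610.11895, 2026.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

## A Supplementary Proofs

We first prove stable extrapolation, then the two lower bounds, and finally the statements of Section 4. Auxiliary symbols are local to each subsection.

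### A.1 Stable extrapolation

In this subsection, $\|f\|_\infty$ is the supremum norm on $[0,1]$.

**Lemma A.1** (Unbiased polynomial weights). *Let $f$ be a real polynomial of degree at most $m\le n/2$. There is a function $\hat f$ on $\{0,\dots,n\}$ with*

$$\mathbb E\hat f(\mathrm{Bin}(n,t))=f(t),\qquad \max|\hat f|\le\sqrt{n+1}\,e^{m(m+1)/n}\|f\|_\infty.$$

*Proof.* Let $t$ be uniform on $[0,1]$ and $B\mid t\sim\mathrm{Bin}(n,t)$. Then $B$ is uniform on $\{0,\dots,n\}$. The operator $g\mapsto\mathbb E[\mathbb E[g(t)\mid B]\mid t]$ has the shifted Legendre polynomials of degrees $j\le n$ as orthogonal eigenfunctions (Derriennic, 1981). The eigenvalues are

$$\lambda_j=\prod_{i=1}^j\frac{n+1-i}{n+1+i}.$$

For $j\le m$, we have $\lambda_j^{-1}\le\prod_{i\le m}(1+4i/n)\le e^{2m(m+1)/n}$. Let $g$ be the preimage of $f$ of degree at most $m$, and put $\hat f(B)=\mathbb E[g(t)\mid B]$. This is unbiased, and

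$$\frac{\max|\hat f|^2}{n+1}\le\mathbb E\hat f(B)^2=\int_0^1 gf\le\lambda_m^{-1}\|f\|_\infty^2.\qquad\square$$

**Lemma A.2** (Polynomial windows). *Let $n=\lfloor\ell/4\rfloor$ and $k+2\le n$. For real polynomials $f_1,f_2,f_3$ of degree at most $m\le n/2$, define*

$$I_k=\iint_{0<a<b<1}f_1(a)f_2(b)f_3(b-a)S_k[a,b]\,da\,db.$$

*Then*

$$\|I_k-I'_k\|\le\frac{2D_\ell}{k!}(n+1)^{3/2}e^{3m(m+1)/n}\prod_{i=1}^3\|f_i\|_\infty.$$

*The same holds with $a=0$ fixed and $f_1$ omitted, or with $b=1$ fixed and $f_2$ omitted.*

*Proof.* Label the positions of a ranked word uniformly at random. By exchangeability, this reproduces the features and ranks of $\ell$ independent labeled items. Designate two endpoint items, $k$ window items, and three groups of $n$ further items. Write $a,b$ for the endpoint scores.

Apply $\hat f_1$ to the number of first-group items below $a$. Apply $\hat f_2$ to the number of second-group items below $b$. Apply $\hat f_3$ to the number of third-group items between them. If $a<b$ and all window items lie between $a$ and $b$, output the point mass at their ranked word, multiplied by these three weights. Otherwise output zero.

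The output depends only on features and ranks. Conditioning on $a,b$ shows that its mean is $k!\,I_k$, and Lemma A.1 bounds its norm. For a fixed endpoint, use the corresponding end of the list. $\square$

*Proof of Theorem 3.2.* Set $J=\lceil\log^3L\rceil$, $h=(\log L)/(4L)$ and $q=\lceil2\log\log L\rceil$.

**The blur.** We use a Jackson-type kernel. Let $\nu$ be the least odd integer that is at least $16/h$, and let $T_\nu$ be the Chebyshev polynomial. Put $\psi(y)=(T_\nu(y)/(\nu y))^{2q}$. On $[-1,1]$, we have $|T_\nu(y)|=|\sin(\nu\arcsin y)|$. Hence

$$0\le\psi(y)\le\min\{1,(\nu|y|)^{-2q}\},\qquad \psi(y)\ge4^{-q}\ \text{ if }|y|\le1/\nu.$$

The polynomial $\phi(x)=\psi(x-h/2)/\int_{-h/2}^{h/2}\psi$ is a probability density on $[0,h]$. On the range $|x-h/2|\le1$, it is at most $L^2$. Its integral over the part of that range outside $[0,h]$ is at most

$$\eta:=8\cdot16^{-q}\le8\log^{-5}L.$$

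**Planting gaps.** For $1\le j<J$, draw $u_j$ uniformly from $[(j-\frac14)/J,(j+\frac14)/J]$. Draw $\xi_j,\zeta_j$ from $\phi$ on $[0,h]$. All draws are independent. Delete the points in the gaps $G_j=(u_j-\xi_j,u_j+\zeta_j)$ from the rate-$L$ Poisson process.

Given the $u_j$, the resulting word has law $W_1\cdots W_J$, where

$$W_j=\mathbb E_{\xi,\zeta}\,\Pi_L[u_{j-1}+\zeta_{j-1},\,u_j-\xi_j].$$

The first window starts at $0$ and the last ends at $1$.

Now condition instead on the $\xi_j,\zeta_j$. The gaps lie in the disjoint zones $((j-\frac12)/J,(j+\frac12)/J)$. In zone $j$, the modified process has likelihood ratio

$$\mathbb E_{u_j}\big[e^{L|G_j|}\mathbf 1\{G_j\text{ contains no point}\}\big].$$

With $\tilde G_j$ an independent copy of $G_j$, its second moment is $\mathbb Ee^{L|G_j\cap\tilde G_j|}\le1+8hJ\sqrt L$. Here we used that the two gaps overlap with probability at most $8hJ$. Applying Cauchy–Schwarz and summing over zones gives

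$$\|\Pi_L-\mathbb E_uW_1\cdots W_J\|\le J(8hJ\sqrt L)^{1/2}\le L^{-1/5}.\tag{4}$$

**Comparing windows.** Let $K=\lceil6L/J\rceil$. Then

$$B:=\sum_{k\le K}\frac{L^k}{k!}\le(eL/K)^K=\exp\big(O(L\log\log L/\log^3L)\big).$$

For $1\le\log(1/\delta)\le L$, the function $e^{-Lx}$ has a uniform $\delta$-approximation on $[0,1]$ by a polynomial of degree $O(\sqrt{L\log(1/\delta)})$ (Sachdeva & Vishnoi, 2014, Theorem 4.1). Let $f$ be such a polynomial for $\delta=\exp(-L/\log^2L)$. Define

$$\widetilde W_j=\sum_{k\le K}L^k\iint_{0<a<b<1}\phi(a-u_{j-1})\phi(u_j-b)f(b-a)S_k[a,b]\,da\,db,$$

with one fixed endpoint when $j=1$ or $j=J$.

We compare this with $W_j$ in three steps:

- Replacing $f(x)$ by $e^{-Lx}$ costs at most $(1+\eta)^2\delta B$.
- Restricting both kernels to $[0,h]$ then costs at most $3\eta$, since each truncated Poisson law has mass at most one.
- Restoring the terms $k>K$ costs at most $\mathbb P(\mathrm{Poi}(2L/J)>K)$.

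Thus $\|W_j-\widetilde W_j\|\le4\eta$ for large $L$, in both models.

All the polynomials have degree $O(L\log\log L/\log L)$. The hypothesis on $\ell$ therefore permits Lemma A.2, which gives

$$\|\widetilde W_j-\widetilde W'_j\|\le BL^C\exp\!\Big(C\frac{L^2(\log\log L)^2}{\ell\log^2L}\Big)D_\ell.$$

By (1), (4), and telescoping the product of probability laws,

$$D_L\le2L^{-1/5}+8J\eta+\mathbb E_u\sum_j\|\widetilde W_j-\widetilde W_j'\|.$$

The first two terms total at most $1/\log L$. Since $\ell\le L$, the factor $JBL^C$ is absorbed into the exponential. $\square$

### A.2 Hidden parity

Let $\mathbf 1$ be the point mass at the empty word. Tensor products denote measures on pairs of words, multiplied coordinatewise. The first bound below is a quantitative zero–two law. Its proof follows the standard argument (Ornstein & Sucheston, 1970; Foguel, 1976).

**Lemma A.3** (Consequences of slipping). *Suppose $X$ slips within $T$ steps, and put $Y_\omega=(e^{\mathrm i\omega}X\otimes\mathbf 1+\mathbf 1\otimes X)/2$. For all $n\ge0$,*

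$$\|X^n-X^{n+1}\|\le4\sqrt{\frac T{n+1}},\qquad \|Y_\omega^n\|\le2e^{-cn/T}\ \text{ if }\cos\omega\le0.\tag{5}$$

*Proof.* Let $b_r$ be the mass function of $\mathrm{Bin}(r,\frac12)$. We use

$$\sum_j|b_r(j)-b_r(j-1)|\le\frac2{\sqrt{r+1}},\qquad\sum_j\frac{b_r(j)}{\sqrt{j+1}}\le\sqrt{\frac2{r+1}}.$$

Choose a positive measure $U\le\min(X^T,X^{T+1})$ of mass $1/2$, and let $H=(\mathbf 1+X)/2$. Both $U$ and $UX$ are dominated by $X^{T+1}$. Thus $X^{T+1}=UH+V$, with $V\ge0$ of mass $1/2$.

Since $H$ commutes with $X$,

$$X^{(r+1)(T+1)}=UX^{r(T+1)}H+VX^{r(T+1)}.$$

Induction gives $X^{r(T+1)}=\sum_jW_{r,j}H^j$, where $W_{r,j}\ge0$ has mass $b_r(j)$. Also $\|H^j(\mathbf 1-X)\|\le2/\sqrt{j+1}$. Taking $r=\lfloor n/(T+1)\rfloor$ proves the first bound.

For the second, write $Y_\omega^r=\sum_je^{\mathrm i\omega j}t_j$, where $t_j=b_r(j)X^j\otimes X^{r-j}$ and $t_j=0$ outside $[0,r]$. Summation by parts and the first bound give

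$$\sqrt2\,\|Y_\omega^r\|\le|1-e^{\mathrm i\omega}|\,\|Y_\omega^r\|\le\sum_j\|t_j-t_{j-1}\|\le14\sqrt{T/r}.$$

So $\|Y_\omega^{400T}\|\le1/2$, and submultiplicativity finishes the proof. $\square$

*Proof of Proposition 3.4.* From (3), for $|y|\le s$,

$$|a(x+\mathrm iy)|\le1,\qquad\int_{\mathbb R}|a(x+\mathrm iy)|\,dx\le Cs,\qquad\sum_{j\in\mathbb Z}|a(j)-\bar a(j)|\le Ce^{-k^2/2}.\tag{6}$$

Put $X=\Pi_1(p)$. Expand both laws according to the number $q$ of marks and their labeled locations $j_1,\dots,j_q$. The terms with $q=0$ agree.

For $q\ge1$, let $j=\min_ij_i$, $v_i=j_i-j$ and $n=m-\max_iv_i$. All $v_i$ are even. Given the locations, the word has law $X^jM_vX^{n-j}$, where the probability law $M_v$ does not depend on $j$. The difference of the two laws is therefore

$$e^{-\gamma}\sum_{q\ge1}\frac{(\gamma/A)^q}{q!}\sum_v\sum_jg_v(j)X^jM_vX^{n-j},\qquad g_v(j)=(-1)^j\prod_i\bar a(j+v_i).\tag{7}$$

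Fix $v$ with $g_v\ne0$. The function $g_v$ is supported on $[k,n-k]$. On that range, $\sum_{r=0}^{n-k}b_k(j-r)=1$. With $\hat g_v(\omega)=\sum_jg_v(j)e^{-\mathrm i\omega j}$, Fourier inversion gives

$$\sum_jg_v(j)X^j\otimes X^{n-j}=\frac1{2\pi}\int_{-\pi}^{\pi}\hat g_v(\omega)\sum_{r=0}^{n-k}e^{\mathrm i\omega r}(X^r\otimes X^{n-k-r})Y_\omega^k\,d\omega.$$

Inserting $M_v$ between the two words cannot increase the norm. So the innermost sum in (7) has norm at most $m\sup_\omega|\hat g_v(\omega)|\|Y_\omega^k\|$.

If $\cos\omega\le0$, use $|\hat g_v|\le m$ and (5).

If $|\omega|\le\pi/2$, use $\|Y_\omega^k\|\le1$ and consider $F(z)=\prod_ia(z+v_i)$. Shifting the contour by $\pm\mathrm is$ and applying (6) bounds its continuous Fourier transform at $\theta$ by $Cse^{-s|\theta|}$. Poisson summation at the frequencies $\omega+\pi+2\pi\mathbb Z$, followed by the truncation bound in (6), gives

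$$|\hat g_v(\omega)|\le Cse^{-s}+Cqe^{-k^2/2}.$$

Each innermost sum in (7) thus has norm at most $Cqk^2(e^{-ck/T}+e^{-s})$. There are at most $m^q$ vectors $v$, and $m/A\le C\log k$. Summing over $q$ proves the proposition. $\square$

### A.3 Instability at every fixed ratio

*Proof of Theorem 3.5.* Constants here may depend on $R$. Let $b=\lfloor R/(R-1)\rfloor+1$. Choose $R_0\in(1,R)$ and $\theta\in(0,1)$ with $R_0\theta(b-1)/b>1$. Set

$$k=\big\lceil(\log\log\ell)^{2/(1-\theta)}\big\rceil,\qquad m=4k+1,\qquad\gamma=k^{-3},\qquad n=\lceil100\gamma^{-2}\log\ell\rceil.$$

**Construction.** Let $p_1$ consist of equal segments of the *counter letters* $1,\dots,b$, in this order, with total length $\theta\log k$. Let $U$ and $V$ begin with a segment of a new letter $o$ of length $\gamma$. Continue $U$ with $\mathrm{Mark}_0(p_1;k,\gamma)$ and $V$ with $\mathrm{Mark}_1(p_1;k,\gamma)$. Both have length $g\asymp k\log k$.

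Put $p_2=V^{7n}U^nV^{7n}$. The final tracks are $\mathrm{Mark}_e(p_2;k_2,\log\ell)$ for $e=0,1$, with a new mark letter $\diamond$. Choose the least $k_2$ for which their length $\Lambda$ is at least $\ell$. Then $\Lambda=(1+o(1))\ell$ and $k_2\asymp\ell/(ng)$. There are $b+3$ types.

**At rate 1, the parity is hidden.** The law $X_1=\Pi_1(p_1)$ gives mass $k^{-\theta}$ to the empty word. Its power $X_1^T$ is a mixture indexed by the binomial number of nonempty words. Comparing the binomial laws for $T$ and $T+1$ gives $\|X_1^T-X_1^{T+1}\|\le C\sqrt{k^\theta/T}$.

Hence $X_1$ slips within $T_1=O(k^\theta)$ steps. By Proposition 3.4,

$$\tau:=\|\Pi_1(U)-\Pi_1(V)\|\le\exp(-c(\log\log\ell)^2).$$

Let $Z=\Pi_1(V)$. Then $\|Z-X_1^m\|\le4\gamma$, so (5) gives

$$\|Z^T-Z^{T+1}\|\le4(2T+1)\gamma+4\sqrt{mT_1/T}.$$

Thus $Z$ slips within $k^2$ steps. Similarly, $X_2=\Pi_1(p_2)$ satisfies $\|X_2-Z^{15n}\|\le n\tau$, so

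$$\|X_2^T-X_2^{T+1}\|\le(2T+1)n\tau+4\sqrt{15nk^2/T}.$$

Since $n^2k^2\tau\to0$, the law $X_2$ slips within $1000nk^2$ steps. Proposition 3.4 and (1) now yield

$$D_\ell\le\exp\!\Big(C\log^2\ell-\frac{c\ell}{n^2k^2g}\Big)\le\exp\!\Big(-\frac{\ell}{k^{16}\log^2\ell}\Big).$$

**At rate $R_0$, the small tracks differ.** Call a copy of $U$ or $V$ *faulty* if some $b-1$ consecutive counter segments in it produce no letters. This has probability at most $bm\,k^{-R_0\theta(b-1)/b}=o(1)$.

A *descent* is a counter letter followed by a smaller one. In a nonfaulty copy, the counter letters from the first $j$ periods contain exactly $j-1$ descents. Indeed, each period is nonempty and nondecreasing. A boundary without a descent would require $b-1$ consecutive empty segments.

Temporarily erase the letters $\diamond$, and let $w=\frac78R_0m|p_1|$. A *vote* is a consecutive subword $o\,u\,\star$, where $u$ consists of at most $w$ counter letters and has an odd number of descents. At most one vote starts in each copy of $U$ or $V$.

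A copy of $U$ contains a vote if it is nonfaulty, produces both $o$ and $\star$, and has at most $w$ counter letters in its first $3k+1$ periods. This event has probability $(1-o(1))R_0^2\gamma^2\ge\gamma^2$.

A vote can start in a copy of $V$ only in two cases:

- The whole copy has at most $w$ counter letters. This has probability at most $e^{-ck}$.
- The copy is faulty and produces both $o$ and $\star$. This has probability $o(\gamma^2)$.

Each of these events depends only on its own copy.

**At rate $R_0$, the parity is visible.** Let $t=n\gamma^2/2$ and $W=2R_0ng$. By Chernoff bounds and a union bound, the following hold throughout the track with probability $1-o(1)$:

- Every block $U^n$ has at most $W$ letters and contains at least $t$ votes.
- Every block $V^{7n}$ has more than $3W$ letters and starts fewer than $t/2$ votes.

Call a consecutive subword a *tick* if it has at most $W$ letters and contains at least $t$ votes. Each block $U^n$ is a tick, and each tick meets exactly one such block. Two ticks meeting the same block start within $2W$ positions of each other. Ticks meeting different blocks start more than $5W$ positions apart.

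The observer can therefore group the ticks by block. The number of groups before a $\diamond$ equals the number of copies of $p_2$ before it, and its parity is $e$. A $\diamond$ occurs with probability $1-o(1)$. Since $R_0<R$, the second inequality in (1) gives $D_{\lceil R\ell\rceil}=1-o(1)$. $\square$

### A.4 Exact agreement

Let $\mathcal T$ be the algebra of complex linear combinations of words on three letters, with words longer than $\ell$ set to zero. A *path* $\pi$ is a finite sequence $v_1,\dots,v_n\in\mathbb C^3$, of length $\sum_i\|v_i\|_1$. Its *signature* is

$$S(\pi)=e^{v_1}\cdots e^{v_n}\in\mathcal T.$$

Products of signatures are signatures of concatenations. The inverse of $S(\pi)$ is the signature of the reversed, negated path. For a track $p$, the degree-$j$ part of $S(p)$ is $|p|^jP_j/j!$. So equal signatures give equal ranking laws up to length $\ell$.

Call $u\in\mathcal T$ *$(M,\eta)$-small* if

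$$u=\sum_{i=1}^M\alpha_iS(\pi_i),\qquad|\pi_i|\le1,\qquad\sum_i|\alpha_i|\le\eta.$$

We call $\sum_i|\alpha_i|$ the *cost* of a combination. By Carathéodory's theorem, $M$ can always be reduced to $e^{O(\ell)}$ without increasing $\eta$.

Let $\mathsf N$ multiply the degree-$j$ part by $j$. Let $\mathsf N^{-1}$ invert it on positive degrees and annihilate constants. The Dynkin operator $\mathsf D$ is the linear map with $\mathsf D1=0$ and $\mathsf D(x_1\cdots x_j)=[x_1,[x_2,\dots,x_j]\dots]$ (Reutenauer, 1993).

**Lemma A.4** (Operations on signatures). *Let $|\pi|\le\Lambda$, and let $0<\epsilon\le1\le\Lambda$.*

*(a) $S(\pi)$ is a combination of $(\ell+1)^4$ signatures of tracks of length at most $\epsilon$, with cost at most $(22\Lambda/\epsilon)^{4\ell}$.*

*(b) $\mathsf N^{\pm1}S(\pi)$ is a combination of $\ell+1$ signatures of paths of length $|\pi|$, with cost at most $(\ell+1)^2$.*

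*(c) $\mathsf DS(\pi)=(\mathsf NS(\pi))S(\pi)^{-1}$.*

*Proof.* (a) Split each vector into the positive and negative parts of its real and imaginary parts. This writes $\pi=\sum_{j=0}^3\mathrm i^jp_j$, vector by vector, with tracks $p_j$ of total length at most $2\Lambda$. The signature $S(\sum_jx_jp_j)$ has degree at most $\ell$ in each $x_j$. Interpolate in each variable at $0,\delta,\dots,\ell\delta$, where $\delta=\epsilon/(2\Lambda\ell)$. At a point of modulus one, the Lagrange coefficients have absolute sum at most $(4/\delta)^\ell/\ell!\le(22\Lambda/\epsilon)^\ell$.

(b) The degree-$j$ part of $S(\pi)$ is the average of $\zeta^{-j}S(\zeta\pi)$ over the $(\ell+1)$th roots of unity.

(c) Write $\mathrm{Ad}_\pi Y=S(\pi)YS(\pi)^{-1}$, and parameterize $\pi$ as a polygonal curve. Then

$$(\mathsf NS(\pi))S(\pi)^{-1}=\frac{d}{dz}S((1+z)\pi)\Big|_{z=0}S(\pi)^{-1}=\int\mathrm{Ad}_{\pi|_{[0,t]}}\dot\pi(t)\,dt.$$

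Expanding $\mathrm{Ad}$ into iterated commutators gives $\mathsf DS(\pi)$. $\square$

A *weighted track* $p$ has a real weight $t_i$ on each vector $v_i$. Let $p_z$ replace $v_i$ by $(1+zt_i)v_i$. Its *derivative* is

$$\partial p=\frac d{dz}S(p_z)\Big|_{z=0}S(p)^{-1}.$$

This is linear in the weights and satisfies $\partial(pq)=\partial p+\mathrm{Ad}_p\partial q$. By Lemma A.4(c), constant weights $\beta$ give $\partial p=\beta\,\mathsf DS(p)$.

**Lemma A.5** (Adding derivatives). *Given weighted tracks $p,q$, there is a weighted track with derivative $\partial p+\partial q$ and length at most $(\ell+1)^2(|p|+|q|)$. Its largest absolute weight is at most $4^{\ell+1}$ times the largest original one.*

*Proof.* For any track $w$, the map $\mathrm{Ad}_w-1$ raises degree, so $(\mathrm{Ad}_w-1)^{\ell+1}=0$. Both $\mathrm{Ad}_w^{\ell+1}$ and $\mathrm{Ad}_w^{-1}$ are therefore combinations of $\mathrm{Ad}_w^0,\dots,\mathrm{Ad}_w^\ell$, with coefficients of size at most $2^{\ell+1}$. Multiplying the weights on successive copies by these coefficients gives $w^{\ell+1}$ either derivative $\mathrm{Ad}_w^{\ell+1}\partial w$ or derivative $\mathrm{Ad}_w^{-1}\partial w$.

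Use the first option on $q$. With zero weights on $p$, the track $w=pq^{\ell+1}$ then has derivative $\mathrm{Ad}_w\partial q$. The second option gives $w^{\ell+1}$ derivative $\partial q$. Restoring the original weights on its first copy of $p$ adds $\partial p$. $\square$

**Lemma A.6** (Squaring the discrepancy). *Suppose $p,p'$ are tracks and $S(p)^{-1}S(p')-1$ is $(M,\eta)$-small, with $M\ge\ell\ge2$. For an integer $r\ge0$, put $B=C\ell(r+\log M\log\ell)$. If $\eta e^B\le1$, there are tracks $q,q'$ of length at most $2^{-r-1}$ such that*

$$S(pq)^{-1}S(p'q')-1\quad\text{is }\big(\ell^CM^2,(\eta e^B)^2\big)\text{-small}.$$

*Proof.* Write $S(p)^{-1}S(p')=1+u$. This is a signature, so Lemma A.4(c) gives $\mathsf Nu=(\mathsf Du)(1+u)$. Therefore

$$u=Y+E_1,\qquad Y=\mathsf D\mathsf N^{-1}u,\qquad E_1=\mathsf N^{-1}\big((\mathsf Du)u\big).$$

By parts (b) and (c), $E_1$ is a combination of at most $\ell^CM^2$ signatures of paths of length at most 3, with cost at most $\ell^C\eta^2$.

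Parts (b) and (a) also give $-Y=\sum_i\beta_i\mathsf DS(p_i)$, with at most $\ell^CM$ tracks $p_i$ of length at most $\epsilon$. The cost is at most $\eta(\ell/\epsilon)^{C\ell}$. Since $Y$ is real, we may take the $\beta_i$ real.

Combine these weighted tracks by Lemma A.5 along a balanced binary tree of depth $O(\log M)$. The result $q$ has derivative $-Y$ and length at most $\epsilon\exp(C\log M\log\ell)$. Choose $\epsilon$ to make this bound $2^{-r-2}$. The weights are then bounded by

$$\tau=\eta\exp\big(O(\ell(r+\log M\log\ell))\big).$$

For a large enough constant in $B$, we have $\tau\le1$. So $q'=q_1$ is a track of length at most $2|q|$.

The polynomial $F(z)=S(q_z)S(q)^{-1}$ has degree at most $\ell$, with $F(0)=1$ and $F'(0)=-Y$. Its coefficient of $z^j$ is $\tau^j$ times the average of $\zeta^{-j}F(\zeta/\tau)$ over the $(\ell+1)$th roots of unity. Each $F(\zeta/\tau)$ is the signature of a path of length at most $3|q|\le1$.

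Hence $F(1)-1$ is $(\ell+1,\ell\tau)$-small, and $E_2=F(1)-1+Y$ is $(\ell+1,\ell\tau^2)$-small. Finally,

$$S(pq)^{-1}S(p'q')-1=S(q)^{-1}\big[u(F(1)-1)+E_1+E_2\big]S(q).$$

This is a combination of at most $\ell^CM^2$ signatures of paths of length at most 4, with cost at most $\ell^C\tau^2$. Lemma A.4(a) reduces their lengths to 1. The extra cost is absorbed by the constant in $B$. $\square$

*Proof of Theorem 3.6.* Let $k=\lceil C_1\ell\log^4\ell\rceil$, where $C_1$ will be large, and use the notation (3). Let $p_0$ consist of a segment of letter 1 followed by a segment of letter 2, each of length $1/(2m)$. Start from the tracks $G_e=\mathrm{Mark}_e(p_0;k,1)$, which have length 2.

**The initial discrepancy.** Put $n=\lfloor s/6\rfloor$. Let $w_i$ be the polynomial of degree at most $n$ that agrees with $x\mapsto\bar a(2i+x)/A$ at $x=0,\dots,n$.

By (6) and Cauchy's estimate, the $j$th forward differences of $\bar a$ have size at most $j!\,s^{-j}+C2^je^{-k^2/2}$. For $|x|\le2n$ and $j\le n$, we have $|\binom xj|\le(3n)^j/j!$. Newton's interpolation formula therefore gives $|w_i(x)|\le3/A$ on this disc.

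Let $X=S(p_0)$ and $X^x=\sum_{j\le\ell}\binom xj(X-1)^j$. Define

$$\Gamma(x)=X^x\Big[\prod_{i=0}^{2k}e^{w_i(x)\star}X^2\Big]X^{-x-1},$$

with factors in increasing order of $i$. This polynomial has degree at most $n\ell$. At each integer $0\le x\le n$, it equals $S(G_{x\bmod2})$. Thus

$$S(G_0)-S(G_1)=2^{1-n}\sum_{x=0}^n(-1)^x\binom nx\Gamma(x).$$

The functional on the right annihilates $x^j$ for $j<n$ and has size at most $2n^j$ on $x^j$ otherwise. Recover the coefficients of $\Gamma$ from $n\ell+1$ equally spaced points on $|x|=2n$. This writes $S(G_0)-S(G_1)$ as a combination of those values of $\Gamma$, with cost at most $2\sum_{j\ge n}2^{-j}=2^{2-n}$.

On that circle, the bracketed product is the signature of a path of length $O(\log k)$. By Lagrange interpolation, each outer power of $X$ is a combination of $X^0,\dots,X^\ell$ with cost $\ell^{O(\ell)}$. Multiply by $S(G_0)^{-1}$ and apply Lemma A.4(a). We find that $S(G_0)^{-1}S(G_1)-1$ is $(M_0,\eta_0)$-small, with

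$$M_0=\ell^{O(1)},\qquad\log\eta_0\le-n\log2+O(\ell\log\ell)\le-cC_1\ell\log^3\ell.$$

The implied constants do not depend on $C_1$ once $k\le\ell^2$.

**Iteration.** Apply Lemma A.6 for $r=0,1,2,\dots$, using Carathéodory's theorem after each step. We may take $\log M_r=O(\min\{2^r\log\ell,\ell\})$. The corresponding exponents $B_r$ satisfy $\sum_r2^{-r}B_r=O(\ell\log^3\ell)$. For large $C_1$, the recursion $\eta_{r+1}=(\eta_re^{B_r})^2$ gives

$$2^{-r}\log\eta_r=\log\eta_0+\sum_{i<r}2^{-i}B_i\le-1\qquad\text{for all }r.$$

So the hypothesis of the lemma holds at every step, and $\eta_r\to0$.

The limiting tracks have countably many bins and length at most 3. Their signatures are the limits of the finite signatures, and hence are equal. This proves $P_j=P_j'$ for $j\le\ell$.

**Long lists.** Each of the $2m$ original counter segments has probability at least $1/(6m)$. The original marks have total probability at least $1/3$.

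If $L\ge12m\log m$, then with probability at least $1-3/m$, the list hits every original counter segment and contains an original mark. All corrections come after the original track. On this event, the first $\star$ is therefore preceded by exactly $2j$ runs of letters, with $j\equiv e\pmod2$. Hence $D_L\ge1-6/m\ge1-1/\ell$. Since $m\log m=O(\ell\log^5\ell)$, the theorem follows. $\square$

### A.5 Sample complexity and correlated scores

*Proof of Theorem 4.1.* Fix $\delta\in(0,1/2)$, and divide $[0,1]$ into $T=\lceil\ell^2/\delta\rceil$ equal bins. Redraw each score uniformly within its bin. The ranked word changes only if two items share a bin, which has probability at most $\delta/2$. Next round each bin's type distribution to multiples of $1/\lceil2d\ell/\delta\rceil$. This changes $P_\ell$ by at most $\delta/2$ in total variation.

We obtain a family $\mathcal F$ of models that is a $\delta$-net at length $\ell$, with $\log|\mathcal F|\le CdT\log(d\ell/\delta)$. From $N$ lists, the minimum-distance estimator selects a member with error at most $3\delta+C\sqrt{\log|\mathcal F|/N}$, with probability at least $2/3$ (Devroye & Lugosi, 2001, Chapter 6). So $(d\ell/\delta)^C$ lists give error at most $4\delta$.

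Taking $\delta=1/16$ proves the bound at $L=\ell$. For $L$ in the range of Theorem 3.2, take $1/\delta$ to be 32 times the exponential in (2). The selected model then has error at most $1/\log L+1/8\le1/4$ at length $L$. This proves the upper bounds in the theorem and in Table 1.

Conversely, suppose two models have $D_L>1/2$. A successful estimator distinguishes them with probability at least $2/3$ under each, which requires $ND_\ell\ge1/3$. Theorem 3.5 gives the lower bound, and Theorem 3.6 gives the last row of Table 1. $\square$

*Proof of Proposition 4.3.* Let $m=10\ell$. The binary entropy of $1/10$ is less than $1/2$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^m$ of dimension at most $m/2$ whose dual distance exceeds $\ell$. Counting Hamming balls gives a vector $v$ at distance more than $\ell$ from $\mathcal C$.

Use $m$ pairs of equally likely types. Pair $i$ lies below pair $i+1$, and bit $i$ of a hidden vector determines the order within pair $i$. Draw this vector uniformly from $\mathcal C$ in one mixture and from $\mathcal C+v$ in the other. Any $\ell$ bits are uniform in both mixtures, so $D_\ell=0$.

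A list reveals bit $i$ whenever it contains both types of pair $i$. At length $8m$, the expected number of unrevealed bits is at most $2e^{-4}m<0.04m$. By the bounded-differences inequality, fewer than $\ell$ bits are unrevealed with probability $1-o(1)$. The revealed bits then determine the coset. $\square$
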